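# A Lower Bound on the Number of Newton Systems for Randomized Semidefinite Programming Algorithms

Claude

*Autonomous unpublished manuscript*

*We study algorithms for semidefinite programming that access the constraint matrices only by solving Newton systems. Such an algorithm may use any right-hand side, and any scaling or symmetrization given by a strictly monotone operator. It may be randomized, it receives exact solutions, and its other computations are free. For every sufficiently large $n$, we construct a distribution on problems of order $n$, with about $n^2/4$ constraints and a known starting point on the central path. On this distribution, $n^{1/3}/\log n$ Newton systems halve the duality gap with probability at most $\exp(-n^{1/3})$, even if small residuals are tolerated. Nothing is assumed about step lengths, neighborhoods or condition numbers. The known upper bound for this task is $O(\sqrt n)$, and we do not close the remaining gap.*

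**Keywords:** *Semidefinite programming, Interior-point algorithm, Search direction, Randomized algorithm, Lower complexity bound.*

## 1. Introduction

Consider the semidefinite programming (SDP) problem

$$\min_{X\succeq0}\{Tr(CX):\ Tr(A_iX)=b_i,\ i=1,\dots,m\}\qquad(P)$$

together with its dual

$$\max_{S\succeq0}\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C\Big\},\qquad(D)$$

where $C$ and the linearly independent matrices $A_i$ belong to the space $S^n$ of symmetric $n\times n$ matrices. The standard primal-dual interior-point methods (IPMs), feasible or infeasible, obtain their search directions from systems

$$Tr(A_i\Delta X)=(r_b)_i,\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=R_c,\qquad \mathcal G\Delta X+\Delta S=R.\tag1$$

Much work has gone into the choice of $\mathcal G$ and $R$. Darvay [5] changed $R$ by transforming the centering equation. Wang and Bai [15] carried this over to SDP, and their feasible method halves the duality gap in $O(\sqrt n)$ steps. Mansouri, Siyavash and Zangiabadi [8] used the same direction in an infeasible method, and proposed changing the symmetrization, that is, $\mathcal G$, as well. In both papers the new direction reproduces a known iteration bound. This raises the question of how much any choice of $\mathcal G$ and $R$ can gain.

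The classical lower bounds restrict the algorithm. Todd and Ye [14] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods for linear optimization. The bounds of Nesterov and Todd [10] concern short steps, and those of Allamigeon et al. [1] concern trajectories in a neighborhood of the central path. Lower bounds for arbitrary randomized algorithms are known when the data are accessed by matrix-vector products [6, 12], but solving (1) is a much stronger operation.

Here, we show that every randomized algorithm that accesses the $A_i$ only through (1), with strictly monotone $\mathcal G$, needs more than $n^{1/3}/\log n$ systems in the worst case to halve the gap. This holds for large $n$ and $m=\lceil n(n+1)/4\rceil$. In particular, no rule for choosing directions within this class gives a polylogarithmic iteration bound.

We hide a chain of nearly low-rank matrices in a random null space. Roughly speaking, each link of the chain is obtained from the previous one by taking a matrix absolute value, and we show that one linear system uncovers only a bounded number of links. Hidden chains go back to Nemirovski [9], and bounding the overlap of queries with hidden vectors is the method of [12]. The solution of (1) is defined implicitly, and we handle this by a formula of Kac–Rice type [3].

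We write $N=n(n+1)/2$ and $X\bullet Y=Tr(XY)$, and we often call elements of $S^n$ vectors. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector and the operator norm of a linear operator. A contraction is an operator of norm at most one, and $\operatorname{tr}$ is the trace of an operator. The orthogonal projection onto a subspace $F$ is $P_F$, and $\gamma$ is the standard Gaussian measure. Asymptotic notation refers to $n\to\infty$ and is uniform over algorithms.

## 2. Preliminaries

Throughout, $n$ is sufficiently large and

$$K=\Big\lceil\frac{3n^{1/3}}{\log n}\Big\rceil,\quad t=K(\log n)^{3/2},\quad r=\lceil K(\log n)^2\rceil,\quad \omega=\sqrt{t/N},\quad \rho=n^{-1/4},\quad \xi=n^{-2}.$$

We use the relations

$$n^{O(K)}=e^{o(t)},\quad \sqrt{Kr}=o(t),\quad t=o(r),\quad r=o(\sqrt n),\quad K^2r=o(n),$$

as well as $\rho^4\le\omega=o(n^{-1/2})$ and $K\omega=o(1)$.

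An event is *negligible* if its probability is at most $e^{-ct}$ for an absolute constant $c>0$. A union of $n^{O(1)}$ negligible events is negligible. Let $W$ be a fixed subspace of dimension $O(K)$ and $\mathcal C$ a fixed contraction. In a space of dimension between $N/3$ and $N$, let $Q$ be standard Gaussian and $x$ a uniform unit vector. By standard tail bounds [4], the following events are negligible:

$$\|P_WQ\|>\sqrt t,\qquad |Q\bullet\mathcal CQ-\operatorname{tr}\mathcal C|>N\omega,\qquad \|P_Wx\|>\omega/2.\tag2$$

**Lemma 2.1.** A polynomial $P$ of degree $d$ satisfies $\|P\|_{L^2(\gamma)}\le3^d\|P\|_{L^1(\gamma)}$. If $P$ is a probability density with respect to $\gamma$, then $\int_BP\,d\gamma\le3^d\gamma(B)^{1/2}$.

**Proof.** Combine the hypercontractive inequality $\|P\|_4\le3^{d/2}\|P\|_2$ [7] with Hölder's inequality. □

**Lemma 2.2.** Let $J\ge0$ be continuous on the unit sphere of $R^M$, $M\ge3$. Suppose that on every great circle it is a trigonometric polynomial of degree at most $d$. Then $\max J$ is at most $(M+1)^d$ times the mean of $J$.

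**Proof.** The functions with the great-circle property form a closed rotation-invariant space that contains no zonal harmonic of degree above $d$. Hence $J$ is a polynomial of degree at most $d$. The reproducing kernel of the space of such polynomials is bounded by its dimension, which is at most $(M+1)^d$. □

**Lemma 2.3.** Suppose that the entries of a family of contractions of order $n^{O(1)}$ are rational functions, of degree $n^{O(1)}$, in at most three real parameters. Then the family has a $\xi$-net with $n^{O(1)}$ elements.

**Proof.** Compare each entry with the points of a grid of mesh $n^{-O(1)}$ in $[-1,1]$. There are $n^{O(1)}$ possible outcomes, since $k$ polynomials of degree $d$ in three variables have $O((kd)^3)$ sign patterns [11]. □

**Lemma 2.4.** If $h\perp H$ and $\|P_EP_H\|\le1/2$, then $\|P_{E+H}h\|\le\sqrt2\,\|P_Eh\|$.

**Proof.** For $x\in E$ and $w\in H$, we have $h\bullet(x+w)\le\|P_Eh\|\|x\|$ and $\|x+w\|^2\ge\frac34\|x\|^2$. □

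## 3. Newton Systems and Queries

**Definition 1.** A linear operator $\mathcal G$, not necessarily self-adjoint, is *strictly monotone* if $X\bullet\mathcal GX>0$ for all $X\ne0$. A *Newton algorithm* is given $n,m,b,C$. It repeatedly chooses $r_b,R_c,R$ and a strictly monotone $\mathcal G$, and receives the exact solution of (1). Its choices and its output are arbitrary measurable functions of its input, its random coins and the earlier solutions.

The Nesterov–Todd scheme has $\mathcal G\Delta X=P^{-1}\Delta XP^{-1}$ with $P\succ0$, and the function $\psi$ in [8] affects only $R$. Every Monteiro–Zhang symmetrization gives a strictly monotone $\mathcal G$ at points $X,S\succ0$ where the symmetrized product is positive semidefinite [13].

Let $L=\{X:Tr(A_iX)=0\text{ for all }i\}$. A *query* is a pair $(\mathcal G,R)$ with $\mathcal G$ strictly monotone. Its *answer* is the solution of

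$$\mathcal GX+S=R,\qquad X\in L,\quad S\in L^\perp.$$

The answer is unique, since the map $(X,S)\mapsto\mathcal GX+S$ has determinant

$$d_{\mathcal G}(L):=\det(P_L\mathcal G|_L)>0.$$

**Lemma 3.1.** Let $A_1,\dots,A_m$ be a uniformly random orthonormal basis of $L^\perp$, and let $C=I$ and $b_i=Tr(A_i)$. A Newton algorithm solving $k$ systems can be simulated by a randomized algorithm making $2k+1$ queries.

**Proof.** Put $\mathcal AX=(Tr(A_iX))_i$. The solution of (1) is

$$\Delta X=\mathcal A^*r_b+X,\qquad \Delta y=-\mathcal AS,\qquad \Delta S=R_c+S,$$

where $(X,S)$ answers the query $(\mathcal G,R-R_c-\mathcal G\mathcal A^*r_b)$.

The simulator samples the isometry $\mathcal A:L^\perp\to R^m$ as it is needed. A new value of $\mathcal A$ on $L^\perp$ requires only a random unit vector in the unused part of $R^m$. A new value of $\mathcal A^*$ requires a random unit vector in the unused part of $L^\perp$, which is obtained from one query with $\mathcal G=\mathrm{Id}$ and Gaussian $R$. Finally, $b=\mathcal AP_{L^\perp}I$ costs one query. □

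### 3.1. Reduced Queries

Let $E=U+V$ with $U\subseteq L$ and $V\subseteq L^\perp$. Denote by $X_E,S_E$ the projections of the answer onto $E^\perp$. Compressing the equation to $V^\perp$ and taking the Schur complement of the $U$-block gives

$$\mathcal G_EX_E+S_E=R_E,\qquad d_{\mathcal G}(L)=d_{\mathcal G}(U)\,d_{\mathcal G_E}(L\cap E^\perp).\tag3$$

Here $\mathcal G_E$ is strictly monotone on $E^\perp$, and $(\mathcal G_E,R_E)$ depends only on $\mathcal G,R,U,V$.

For $\lambda>0$, put $p_E=\lambda X_E+S_E$ and $q_E=\lambda X_E-S_E$. The reflection $\mathcal R=2P_L-\mathrm{Id}$ exchanges $p_E$ and $q_E$. Moreover,

$$p_E=\mathcal C_Eq_E+\tilde R_E,\qquad \mathcal C_E=(\lambda+\mathcal G_E)^{-1}(\lambda-\mathcal G_E),\quad \tilde R_E=2\lambda(\lambda+\mathcal G_E)^{-1}R_E.\tag4$$

Strict monotonicity gives $\|\mathcal C_E\|<1$, so $\|\tilde R_E\|\le2\|q_E\|$. We extend $\mathcal C_E$ by zero on $E$.

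### 3.2. The Distribution of an Answer

In this subsection, $L$ is a random $l$-dimensional subspace of $R^M$, with $l$ and $M-l$ large. Its density with respect to the uniform measure is proportional to $D(L)$, a product of at most $K$ functions of the form $d_{\mathcal G'}(L)$. We fix a query $(\mathcal G,R)$ with $R\ne0$.

**Lemma 3.2.** The joint law of $(X,L)$ is proportional to

$$D(L)\,d_{\mathcal G}(L)\,\|X\|^{1+l-M}\|S\|^{1-l}\,\delta(X\bullet S)\,dX\,dL_{X,S},\qquad S=R-\mathcal GX,\tag5$$

where $dL_{X,S}$ is the uniform probability measure on $\{L:X\in L,\ S\perp L\}$.

**Proof.** The function $X\bullet(R-\mathcal GX)$ is strictly concave and has a positive maximum. Its zero set is therefore regular, and $\delta(X\bullet S)\,dX$ is well defined. Almost surely $X,S\ne0$.

Let $\psi$ be a continuous test function supported away from $X=0$ and $X=\mathcal G^{-1}R$, and let $\delta_\epsilon$ be an approximate identity. By a linear change of variables, the expectation of $\psi(X,L)$ is proportional to

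$$\lim_{\epsilon\to0}\int D(L)\,d_{\mathcal G}(L)\int_{L\times L^\perp}\psi(X,L)\,\delta_\epsilon(\mathcal GX+S-R)\,dX\,dS\,dL.$$

The measure $dX\,dS\,dL$ is rotation invariant. Its $(X,S)$-marginal lives on orthogonal pairs and has radial density proportional to $\|X\|^{l-1}\|S\|^{M-l-1}$. This marginal is thus a multiple of $\|X\|^{1+l-M}\|S\|^{1-l}\delta(X\bullet S)$ times Lebesgue measure on $R^M\times R^M$. The conditional law of $L$ is $dL_{X,S}$. Letting $\epsilon\to0$ gives (5). □

The next lemma shows that a suitable combination of $X$ and $S$ behaves like Gaussian noise, however badly $\mathcal G$ is conditioned.

**Lemma 3.3.** On an extended probability space, there are random numbers $\lambda>0$ and $s\ne0$ such that:

1) $\|s\lambda X\|^2$ and $\|sS\|^2$ are chi-squared, with $M-l+O(K)$ and $l+O(K)$ degrees of freedom;

2) given $\lambda$, the density of $Q=s(\lambda X-S)$ with respect to $\gamma$ is a polynomial of degree $O(K)$.

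**Proof.** For a unit vector $x$, let $\mathcal G_x$ agree with $\mathcal G$ on $x^\perp$ and send $x$ to $R$. For orthonormal $x,y$, define

$$J(x,y)=\int D(L)\det(P_L\mathcal G_x|_L)\,dL_{x,y}.$$

This function is odd in $x$ and even in $y$.

If $x,y$ range over a fixed subspace $W$ of dimension at most five, then $J$ is a polynomial of degree $O(K)$. To see this, fix orthonormal $x_0,y_0\perp W$. The orthogonal map

$$O=\big(\mathrm{Id}-(x-x_0)(x-x_0)^T\big)\big(\mathrm{Id}-(y-y_0)(y-y_0)^T\big)$$

carries $dL_{x_0,y_0}$ to $dL_{x,y}$. After conjugation by $O$, each determinant in $J$ is that of a fixed matrix plus a perturbation of bounded rank, whose entries are polynomials of bounded degree in $x,y$.

By parity, there is consequently an even $e=O(K)$ such that

$$P(X,S):=\|X\|^{e+1}\|S\|^eJ\big(X/\|X\|,\,S/\|S\|\big)$$

agrees with a polynomial on the orthogonal pairs in every such $W$. It is homogeneous of degree $e+1$ in $X$ and of degree $e$ in $S$.

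For the answer we have $P_L\mathcal GX=P_LR$. Hence $d_{\mathcal G}(L)=\|X\|^{-1}\det(P_L\mathcal G_x|_L)$ with $x=X/\|X\|$. By (5), the law of $X$ is proportional to

$$P(X,S)\|X\|^{-\alpha}\|S\|^{-\beta}\delta(X\bullet S)\,dX,\qquad \alpha=M-l+e+1,\quad\beta=l+e-1.$$

Given $X$, choose $s',s>0$ so that $\|s'X\|^2$ and $\|sS\|^2$ are independent chi-squared variables with $\alpha$ and $\beta$ degrees of freedom. Since $X\perp S$, the joint law is proportional to

$$P(X,S)\,(s')^{\alpha-1}s^{\beta-1}\exp\big(-\tfrac12\|s'X-sS\|^2\big)\,\delta(X\bullet S)\,dX\,ds'\,ds.$$

Substitute $s'=\lambda s$, $X'=s'X$, $S'=sS$ and $Q=X'-S'$. The total power of $s$ is

$$-(2e+1)+(\alpha+\beta-2)+2-M+1=0.$$

Thus, given $\lambda$, the law of $(Q,s)$ is proportional to $P(X',S')\,\delta(X'\bullet S')\,d\gamma(Q)\,ds$ on $s>0$.

By (4) with $E=\{0\}$, we have $X'+S'=\mathcal CQ+s\tilde R$. So $X',S'$ are linear in $(Q,s)$, and we write $P[Q,s]$ for $P(X',S')$. For $Q\ne0$,

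$$4X'\bullet S'=\|\mathcal CQ+s\tilde R\|^2-\|Q\|^2=\|\tilde R\|^2(s-s_+)(s-s_-),\qquad s_-<0<s_+.$$

The density of $Q$ is therefore proportional to $P[Q,s_+]/(s_+-s_-)$. Now multiply $s$, and hence $Q$, by an independent random sign. Since $P$ is odd, the density becomes proportional to

$$\frac{P[Q,s_+]-P[Q,s_-]}{s_+-s_-}.$$

As $Q$ moves along a line, $X'$ and $S'$ stay in a subspace of dimension at most five. The quotient is then a polynomial in the line parameter and in $s_+,s_-$, symmetric in the two roots. The sum of the roots is linear in $Q$ and their product is quadratic. So the density is a polynomial of degree $O(K)$ on every line avoiding the origin, and therefore a polynomial of degree $O(K)$. □

## 4. Nearly Semidefinite Random Matrices

Let $G$ be an $n\times r$ standard Gaussian matrix with columns $g_i$. Let $\theta$ be uniform on $[1,3]^r$ and independent of $G$. Put

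$$\hat Z=\frac1{n\|\theta\|}\sum_{i=1}^r\theta_i\Big(g_ig_i^T-\frac{\|g_i\|^2}{n}I\Big).$$

Let $Z$ be $\hat Z/\|\hat Z\|$, conditioned on the event that the largest singular value of $G$ is at most $2\sqrt n$ and $|\|\hat Z\|-1|\le\rho$.

**Lemma 4.1.**

1) $Tr(Z)=0$ and $Z\succeq-(5\sqrt r/n)I$.

2) If $\|Y\|=1$ and $0\le\eta=O(\omega)$, then $\Pr(Y\bullet Z\ge\eta)\le\exp(-N\eta^2/2+o(t))$.

3) Let $Z_1,Z_2$ be independent copies of $Z$, and let $\mathcal C$ be a contraction. With probability at least $1-e^{-\sqrt n}$, we have $|Z_i\bullet\mathcal CZ_j-\delta_{ij}\operatorname{tr}\mathcal C/N|\le\rho$ for all $i,j$.

4) If $\dim F=O(K)$, then $\Pr(\|P_FZ\|\le\xi/N)\ge e^{-o(t)}$.

**Proof.** The condition on $G$ fails with probability $e^{-\Omega(n)}$. Where it holds, $\hat Z$ is bounded and is $O((nr)^{-1/2})$-Lipschitz in $G$. Given $\theta$, the matrix $\hat Z$ has mean zero and covariance $(2/n^2)\mathrm{Id}$ on the traceless matrices.

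Gaussian concentration [4] now gives 3) for copies of $\hat Z$, with tolerance $\rho/10$ and failure probability $\exp(-\Omega(\rho^2nr))$, which is much smaller than $e^{-\sqrt n}$. Taking $\mathcal C=\mathrm{Id}$ controls both the normalization and the conditioning. This proves 3). Part 1) follows from $\|g_i\|^2\le4n$.

For 2), the moment generating function of a Gaussian quadratic form gives

$$\log\mathbb E\,e^{sY\bullet\hat Z}\le\frac{s^2/n^2}{1-6s/(n\sqrt r)}.$$

Take $s=N\eta$. Then $s/(n\sqrt r)=O(\sqrt{t/r})=o(1)$, and Markov's inequality gives the claim.

For 4), we may replace $F$ by its projection onto the traceless matrices. The vectors $M_i=P_F(g_ig_i^T)$ then have mean zero and covariance $2\,\mathrm{Id}$ on $F$. By Lemma 2.1, $\mathbb E|Y\bullet M_i|\ge1/9$ for every unit $Y\in F$. Symmetrization and the contraction principle [4] bound the expected uniform deviation of $\sum_i|Y\bullet M_i|$ from its mean by $O(\sqrt{Kr})$. So, with probability at least $1/2$, the condition on $G$ holds and

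$$\Big\|\sum_iM_i\Big\|=O(\sqrt{Kr}),\qquad \sum_i|Y\bullet M_i|\ge r/10\quad\text{for all unit }Y\in F.$$

Fix such a $G$. By separation, there is a $\theta^*$ with $\sum_i\theta_i^*M_i=0$ and $|\theta_i^*-2|\le\epsilon=O(\sqrt{K/r})$ for all $i$. The cube with center $\theta^*$ and half-width $1-\epsilon$ has probability $(1-\epsilon)^r=e^{-o(t)}$.

On this cube, $\sum_i\theta_iM_i$ is symmetric, log-concave and bounded by $n^{O(1)}$. Among all balls of radius $\xi/N$, the one centered at the origin is the most probable [2]. By a covering argument, its probability is at least $n^{-O(K)}$. The event excluded by the conditioning is far less probable, so 4) follows. □

Let $\varphi$ be the density, with respect to the uniform probability measure on the unit sphere of $S^n$, of a uniform point of the random cap $\{h:\|h-Z\|\le\xi\}$. For an orthonormal tuple $\mathbf h=(h_i)$ of at most four vectors, put $\Phi(\mathbf h)=\prod_i\varphi(h_i)$.

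Given a subspace $F$, let $z_i=P_Fh_i$. Let $\sigma_z$ be the uniform probability measure on the orbit of $\mathbf h$ under the orthogonal maps that fix $F$ pointwise.

**Lemma 4.2.** Let $\dim F=O(K)$ and $\|z_i\|=O(\omega)$. Then:

1) $\int\Phi\,d\sigma_z\le e^{o(t)}$;

2) $\int\Phi\,d\sigma_z\ge e^{-o(t)}$ if $z=0$;

3) for every measurable set $B$ and independent copies $Z_i$ of $Z$,

$$\int_B\Phi\,d\sigma_z\le e^{N\sum_i\|z_i\|^2+o(t)}\Pr\big(\exists\,\mathbf h\in B:\ \|h_i-Z_i\|\le\xi\text{ for all }i\big).$$

**Proof.** First consider a single vector. For large $M$, a small cap of base radius $s$ on the unit sphere of $R^M$ has measure between $s^{M-1}/M$ and $s^{M-1}$. The support of $\sigma_z$ is a sphere of radius $(1-\|z\|^2)^{1/2}$ and codimension $O(K)$. Hence the $\sigma_z$-measure of the cap around $Z$, divided by its uniform measure, is at most

$$n^{O(K)}(1-\|z\|^2)^{-N/2}=\exp(N\|z\|^2/2+o(t)).\tag6$$

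This proves 3).

For $z\ne0$, the cap meets the support only if $Z\bullet z/\|z\|\ge\|z\|-\xi$. So 1) follows from (6) and Lemma 4.1(2).

If $z=0$ and $\|P_FZ\|\le\xi/N$, then the cap contains a cap of the support with chordal radius $\xi(1-2/N)$. The ratio of the two measures is then $\Omega(1/N)$, and 2) follows from Lemma 4.1(4).

For a tuple, integrate over one vector at a time, adding the preceding vectors to $F$. By Lemma 2.4, this multiplies each $\|z_i\|$ by at most $\sqrt2$. □

## 5. The Hard Problems

Put $\kappa=10K+10$ and $m=\lceil N/2\rceil$. Under the measure $\mu_0$, let $L$ be a uniform subspace of $S^n$ of codimension $m$. Let $u_0,\dots,u_\kappa\in L$ and $v_0,\dots,v_\kappa\in L^\perp$ be uniform orthonormal families. *Link* $k$ is the pair

$$a_k=\frac{u_k+v_k}{\sqrt2},\qquad a_k'=\frac{u_k-v_k}{\sqrt2}=\mathcal Ra_k.$$

For $1\le k\le\kappa$, *joint* $k$ is the pair

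$$h_k^\pm=\frac{a_k\pm a_{k-1}'}{\sqrt2},$$

and joint $\kappa+1$ is the single vector $a_\kappa'$. The *hidden vectors* are $a_0$ and the vectors of the joints. They are orthonormal.

Our distribution is the probability measure $\mu$ given by

$$d\mu\ \propto\ \mathbf 1\{\|a_0+I/\sqrt n\|\le\xi\}\prod_{h\text{ in a joint}}\varphi(h)\;d\mu_0.\tag7$$

It is well defined by Lemma 4.2(2). The data $A_i,b,C$ are obtained from $L$ as in Lemma 3.1. Unless stated otherwise, probabilities refer to $\mu$.

Fix a deterministic algorithm making $K$ queries. Let $T_j$ be the list of the first $j$ answers, and let $U_j\subseteq L$ and $V_j\subseteq L^\perp$ be the spans of their two components. Induction with (3) and Lemma 3.2 gives the following description. A query whose reduced right-hand side vanishes reveals nothing and is skipped in this induction.

> (∗) Under $\mu_0$ and given $T_j$, the law of $L$ and the links is $D(L)$ times a measure that is invariant under the orthogonal maps fixing $U_j+V_j$ pointwise. Here $D$ is a product of at most $j$ functions $d_{\mathcal G}$.

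If we also condition on some hidden vectors, the invariance persists for the maps that fix these vectors too.

Let $E(j,f)$ be the span of $U_j$, $V_j$ and the links $0,\dots,f$. We call $(j,f)$ *$\eta$-quiet* if

$$\|P_{E(j,f)}a_k\|\le\eta\qquad\text{for all }k>f.$$

Since $\mathcal R$ preserves $E(j,f)$, the same bound then holds for $a_k'$.

Let $\mathbf h$ consist of one joint, or two consecutive joints, with indices at least $f+2$. Let $F$ be the span of $U_j$, $V_j$ and the other hidden vectors. Note that $E(j,f)\subseteq F$. If $(j,f)$ is $\eta$-quiet with $\eta=O(\omega)$, then Lemma 2.4 and $\kappa\omega^2=o(1)$ give

$$\|z_i\|=\|P_Fh_i\|\le2\eta.\tag8$$

Let $\mu'$ be the probability measure obtained from (7) by omitting the factor $\Phi(\mathbf h)$.

**Lemma 5.1.** Let $\mathcal B$ be an event, determined by $T_j$ and the hidden vectors, on which $(j,f)$ is $O(\omega)$-quiet. Then

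$$\mu(\mathcal B)\le e^{o(t)}\,\mathbb E_{\mu'}\int\mathbf 1_{\mathcal B}\,\Phi\,d\sigma_z.$$

In the integral, $T_j$ and the other hidden vectors are held fixed.

**Proof.** We have $\mu(\mathcal B)=\mathbb E_{\mu'}(\mathbf 1_{\mathcal B}\Phi)/\mathbb E_{\mu'}\Phi$. Under $\mu'$, and given only the other hidden vectors, $\mathbf h$ is a uniform orthonormal tuple orthogonal to them. By Lemma 4.2(2), the denominator is at least $e^{-o(t)}$.

For the numerator, condition on $T_j$, on the other hidden vectors, and on the orbit of $(L,\mathbf h)$ under the orthogonal group of $F^\perp$. By (∗), we can write $(L,\mathbf h)=O(L^\circ,\mathbf h^\circ)$, where $O$ has density proportional to $D(OL^\circ)$ with respect to Haar measure. It suffices to show that the resulting density of $\mathbf h$ with respect to $\sigma_z$ is at most $n^{O(K)}$.

Orthonormalize the components of $\mathbf h^\circ$ in $F^\perp$ to obtain $x_1^\circ,x_2^\circ,\dots$. Let $J_i(x_1,\dots,x_i)$ be the Haar average of $D(OL^\circ)$ subject to $Ox_k^\circ=x_k$ for $k\le i$.

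Under a plane rotation, the Plücker coordinates of a subspace are trigonometric polynomials of degree at most one in the angle. Each $d_{\mathcal G}$ is quadratic in these coordinates. So $J_i$, as a function of $x_i$, satisfies the hypothesis of Lemma 2.2 with $d=2K$. Its mean is $J_{i-1}$. Hence $J_i\le(N+1)^{2K}J_{i-1}$, and the density is at most $(N+1)^{8K}$. □

The next lemma prevents overlaps from accumulating over successive queries.

**Lemma 5.2.** For every constant $C_0$, the following event is negligible: $(j,f)$ is $C_0\omega$-quiet, and $\|P_{E(j,f)}a_k\|>\omega/2$ for some $k\ge f+2$.

**Proof.** Fix $k$, and let $\mathbf h$ consist of joints $k$ and $k+1$. The event depends on $\mathbf h$ only through $z$. By Lemmas 5.1 and 4.2(1), its probability is at most

$$e^{o(t)}\,\mu'\big(\|P_{E(j,f)}a_k\|>\omega/2\big).$$

The density of $\mu'$ does not involve link $k$. Given $L$ and the other links, $u_k$ and $v_k$ are therefore uniform unit vectors in spaces of dimension at least $N/3$. The space $E(j,f)$ is then fixed and has dimension $O(K)$. Since

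$$2\|P_{E(j,f)}a_k\|^2=\|P_{E(j,f)}u_k\|^2+\|P_{E(j,f)}v_k\|^2,$$

the claim follows from (2). □

## 6. Effect of One Query

Fix $j<K$ and put $f=10j$. Let $(X,S)$ be the answer to query $j+1$. Write

$$E_i=E(j,f+i),\qquad E_\infty=E(j,\kappa).$$

For the objects in (3) and (4), we replace the subscript $E_i$ by $i$.

### 6.1. Typical Position of the Joints and of the Answer

**Lemma 6.1.** Outside a negligible event, if $(j,f)$ is $\omega$-quiet, then the following hold for all $\lambda>0$.

1) Let $h$ belong to joint $k\ge f+3$, and let $w$ lie in the span of the hidden vectors outside this joint. Then $|h\bullet\tilde R_1|\le10\omega\|\tilde R_1\|$ and $|h\bullet\mathcal C_1w|\le10\omega\|w\|$.

2) If $h,h'$ belong to joint $k\ge f+3$, then $|h\bullet\mathcal C_1h'|\le|\operatorname{tr}\mathcal C_1|/N+2\rho$.

3) Let $F$ be the span of $U_j$, $V_j$ and the hidden vectors outside joint $f+2$. Put $W_\lambda=F+\mathcal C_0F+\operatorname{span}\{\tilde R_0\}$. Then

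$$\operatorname{dist}\big(a_{f+2},\ W_\lambda+\operatorname{span}\{a_{f+1}',\mathcal C_0a_{f+1}'\}\big)\ge\tfrac12.$$

**Proof.** In each statement, the reduced query is determined by $T_j$ and the hidden vectors outside the joint concerned. By (8) and Lemmas 5.1 and 4.2(3), we may replace the vectors of that joint by independent copies of $Z$. This moves each vector by at most $\xi$ and costs a factor $e^{8t+o(t)}$ in probability.

The operator $\mathcal C_1$ and the projection onto $\operatorname{span}\{\tilde R_1\}$ are rational in $\lambda$. By Lemma 2.3, it suffices in 1) and 2) to treat $n^{O(1)}$ values of $\lambda$, with errors $O(\xi)=o(\omega)$.

For fixed $\lambda$, failure of 1) requires a copy of $Z$ to have a projection of norm at least $9\omega$ on a fixed space of dimension $O(K)$. Take a $1/2$-net of the unit sphere of that space and apply Lemma 4.1(2). The probability is at most $e^{-81t/8+o(t)}$, which suffices. Part 2) follows from Lemma 4.1(3), because $t=o(\sqrt n)$.

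For 3), consider for real $\alpha,\beta$ the subspace

$$\Gamma=\{(Y,\ \alpha Y+\beta\mathcal C_0Y+w):\ Y\in S^n,\ w\in W_\lambda\}\subseteq S^n\times S^n.$$

It has codimension $N-O(K)$. The projection $P_{\Gamma^\perp}$ is rational in $(\lambda,\alpha,\beta)$, except at the $n^{O(1)}$ values of $\lambda$ where $\dim W_\lambda$ drops. At each of those values it is rational in $(\alpha,\beta)$. So Lemma 2.3 applies.

The pair $(a_{f+1}',a_{f+2})$ is a fixed orthogonal transform of $(h_{f+2}^+,h_{f+2}^-)$. Applying Lemma 4.1(3) to the four blocks of the transformed projection gives, simultaneously for all parameters,

$$\|P_{\Gamma^\perp}(a_{f+1}',a_{f+2})\|^2=1-o(1).$$

If 3) failed, this norm would be below $1/2$ for some parameters. □

**Lemma 6.2.** Outside a negligible event, there is a $\lambda>0$ such that:

1) $\operatorname{tr}\mathcal C_1=O(\omega N)$;

2) $|h\bullet\mathcal C_1q_\infty|=O(\omega)\|q_\infty\|$ for every hidden vector $h$;

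3) $\lambda\|X_\infty\|\ge\|q_\infty\|/2$ and $\|S_\infty\|\ge\|q_\infty\|/2$.

**Proof.** Condition on $T_j$ and all links. If $R_\infty=0$, then $X_\infty=S_\infty=0$. In that case we choose $\lambda$ with $\operatorname{tr}\mathcal C_1=0$. This is possible because the trace is negative for small $\lambda$ and positive for large $\lambda$.

Otherwise, (∗) and (3) show that Lemma 3.3 applies in $\mathcal N=E_\infty^\perp$, with $l$ and $M-l$ both equal to $N/2-O(K)$. Take $\lambda$ and $Q=sq_\infty$ from that lemma. Outside a negligible event, its two chi-squared variables both equal $N/2+O(\omega N)$. This gives 3), together with

$$\|Q\|^2=(1+O(\omega))N,\qquad p_\infty\bullet q_\infty=O(\omega)\|q_\infty\|^2.\tag9$$

Let $W$ be the projection onto $\mathcal N$ of the span of $\tilde R_1$ and all $\mathcal C_1h,\mathcal C_1^*h$ with $h$ hidden. Given $\lambda$, this is a fixed space of dimension $O(K)$. By Lemma 2.1 and (2), outside a negligible event,

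$$\|P_Wq_\infty\|=O(\omega)\|q_\infty\|,\qquad Q\bullet\mathcal C_1Q=\operatorname{tr}(P_{\mathcal N}\mathcal C_1)+O(\omega N).\tag{10}$$

The first estimate gives 2).

By (4), the vector $p_\infty-P_{\mathcal N}\mathcal C_1q_\infty$ lies in $W$. Its norm is at most $2\|q_\infty\|$. Taking its inner product with $q_\infty$ and using (9) and (10), we find $\operatorname{tr}(P_{\mathcal N}\mathcal C_1)=O(\omega N)$. Since $\mathcal N$ has codimension $O(K)$, part 1) follows. □

### 6.2. An Upper Bound for the New Overlaps

**Lemma 6.3.** Outside a negligible event, if $(j,f)$ is $\omega$-quiet, then so is $(j+1,f+10)$.

**Proof.** Assume the conclusions of Lemmas 6.1 and 6.2, and use the $\lambda$ of Lemma 6.2.

*Step 1: decay along the chain.* Let $H$ be the span of the links with index at least $f+2$. By quietness and Lemma 2.4,

$$\|P_{E_1}P_H\|^2=O(K\omega^2)=o(\omega).$$

We can write $q_1-q_\infty=w-P_{E_1}w$ with $w\in H$. Projecting onto $H$ gives

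$$\|w-P_Hq_1\|\le\omega\|q_1\|,\qquad \|q_1-q_\infty-P_Hq_1\|=o(1)\|q_1\|.\tag{11}$$

Let $\pi_k$ be the norm of the projection of $p_1$ onto the span of joint $k$, with $\pi_{\kappa+2}=0$. Since $q_1=\mathcal Rp_1$, we have

$$q_1\bullet a_k=p_1\bullet a_k',\qquad q_1\bullet a_{k-1}'=p_1\bullet a_{k-1}.$$

So the projection of $q_1$ onto the span of joint $k$ has norm at most $\pi_{k-1}+\pi_{k+1}$.

Equation (4) reads $p_1=\mathcal C_1q_\infty+\mathcal C_1w+\tilde R_1$. Take its inner product with a vector of joint $k\ge f+3$, and split $w$ into its component in that joint and the rest. Lemmas 6.1(1,2) and 6.2(1,2), together with (11), give

$$\pi_k\le O(\omega)\|q_1\|+O(\rho)(\pi_{k-1}+\pi_{k+1}).$$

Starting from $\pi_k\le\|q_1\|$ and iterating four times, we obtain

$$\pi_k=O(\rho)\|q_1\|\quad(k\ge f+3),\qquad \pi_k=O(\omega)\|q_1\|\quad(k\ge f+6).\tag{12}$$

*Step 2: the noise is not small.* The space $H$ is spanned by $a_{f+2}$ and the joints $k\ge f+3$. Put $\tau=p_1\bullet a_{f+2}$. By (11), its image under $\mathcal R$, and (12), the relations

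$$p_1=\tau a_{f+2}+p_\infty,\qquad q_1=\tau a_{f+2}'+q_\infty$$

hold up to errors of norm $o(1)\|q_1\|$.

Let $F$ be as in Lemma 6.1(3). The differences $p_0-p_1$ and $q_0-q_1$ lie in $E_1\subseteq F+\operatorname{span}\{a_{f+1}'\}$, and $a_{f+2}'\in F$. Substituting into $p_0=\mathcal C_0q_0+\tilde R_0$ shows that $\tau a_{f+2}$ lies within $2\|q_\infty\|+o(1)\|q_1\|$ of the subspace in Lemma 6.1(3). Hence $|\tau|\le4\|q_\infty\|+o(1)\|q_1\|$, and so

$$\|q_1\|\le6\|q_\infty\|.\tag{13}$$

*Step 3: the new directions.* We have the orthogonal decomposition

$$E(j+1,f+9)=E_9\oplus\operatorname{span}\{X_9\}\oplus\operatorname{span}\{S_9\}.$$

Let $k>f+9$. Lemma 2.4 gives $\|P_{E_9}a_k\|\le\sqrt2\,\omega$. Since $2\lambda X_1=p_1+q_1$, estimate (12) yields

$$\lambda|a_k\bullet X_9|\le\lambda|a_k\bullet X_1|+\sqrt2\,\omega\lambda\|X_1\|=O(\omega)\|q_1\|.$$

By (13) and Lemma 6.2(3),

$$\|q_1\|\le12\lambda\|X_\infty\|\le12\lambda\|X_9\|.$$

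Thus $|a_k\bullet X_9|=O(\omega)\|X_9\|$, and the same argument applies to $S_9$. It follows that $(j+1,f+9)$ is $C_0\omega$-quiet for an absolute constant $C_0$.

By Lemma 5.2, outside a negligible event, the overlaps for $k\ge f+11$ are in fact at most $\omega/2$. By Lemma 2.4, adding link $f+10$ to the space multiplies them by at most $\sqrt2$. □

## 7. Iteration Bound

We have shown that the end of the chain stays hidden. It remains to see that no substantial progress is possible while it does.

**Theorem 1.** For every sufficiently large $n$ and $m=\lceil n(n+1)/4\rceil$, there is a probability distribution on pairs (P), (D) with the following properties.

1) The $A_i$ are orthonormal, $C=I$ and $b_i=Tr(A_i)$. Thus $(X,y,S)=(I,0,I)$ is strictly feasible and lies on the central path, with duality gap $n$.

2) For every Newton algorithm (Definition 1) that solves at most $n^{1/3}/\log n$ systems, the probability that its output satisfies

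$$X,S\succeq0,\quad Tr(XS)\le\frac n2,\quad \big\|b-(Tr(A_iX))_i\big\|\le\frac1{10},\quad \Big\|C-\sum_iy_iA_i-S\Big\|\le\frac1{10}\tag{14}$$

is at most $\exp(-n^{1/3})$.

**Proof.** Use the distribution of Section 5, for which 1) holds by construction. The residual bounds in (14) imply

$$\operatorname{dist}(X-I,L)\le\tfrac1{10},\qquad \operatorname{dist}(S-I,L^\perp)\le\tfrac1{10}.\tag{15}$$

Simulate the algorithm by Lemma 3.1, and fix all coins of the simulation. Append the queries $(\mathrm{Id},X-I)$ and $(\mathrm{Id},S-I)$, and pad with trivial queries to a total of $K$. Then $X-I$ and $S-I$ belong to $U_K+V_K$.

The pair $(0,0)$ is $0$-quiet. By Lemma 6.3, outside a negligible event, $(K,10K)$ is $\omega$-quiet. Since $t/n^{1/3}\to\infty$, the exceptional probability is at most $\exp(-n^{1/3})$. It therefore suffices to show that quietness, (15) and $X,S\succeq0$ force $Tr(XS)>n/2$.

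Put $B^\pm=a_0+\sqrt2\sum_{k=1}^\kappa h_k^\pm$. Regrouping the terms gives

$$B^--a_\kappa'=\sqrt2\sum_{k=0}^\kappa v_k\in L^\perp,\qquad B^++a_\kappa'=\sqrt2\sum_{k=0}^\kappa u_k\in L.$$

Both vectors have norm $\sqrt{2\kappa+2}=o(\sqrt n)$. By (7), Lemma 4.1(1) and $\kappa^2r=o(n)$,

$$B^\pm\succeq-\frac{1+o(1)}{\sqrt n}\,I,\qquad Tr(B^\pm)=-\sqrt n+o(1).$$

Since $X\succeq0$, it follows that

$$(X-I)\bullet B^-\ge\sqrt n-o(1)-(1+o(1))\frac{Tr(X)}{\sqrt n}.$$

On the other hand, (15) and quietness give

$$(X-I)\bullet B^-\le o(\sqrt n)+\omega\|X-I\|\le o(\sqrt n)+\omega\big(Tr(X)+\sqrt n\big).$$

Since $\omega=o(n^{-1/2})$, we obtain $Tr(X)\ge(1-o(1))n$. Using $B^+$ in the same way gives $Tr(S)\ge(1-o(1))n$.

Finally, (15) gives $(X-I)\bullet(S-I)\ge-\frac1{10}(\|X-I\|+\|S-I\|)$. Therefore

$$\begin{aligned}Tr(XS)&=Tr(X)+Tr(S)-n+(X-I)\bullet(S-I)\\&\ge\tfrac9{10}\big(Tr(X)+Tr(S)\big)-n-\tfrac15\sqrt n\ \ge\ \big(\tfrac45-o(1)\big)n.\end{aligned}$$

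This exceeds $n/2$ for large $n$. □

The optimal solutions of these problems satisfy $Tr(X^*)+Tr(S^*)=n$. So the assumption $X^*+S^*\preceq\zeta I$ of [8] holds with $\zeta=n$. Moreover, every $\varepsilon$-solution in the sense of [8] with $\varepsilon\le1/10$ satisfies (14). Hence any feasible or infeasible IPM that fits Definition 1, and solves a bounded number of systems per iteration, needs $\Omega(n^{1/3}/\log n)$ iterations in the worst case to find such a solution with constant probability.

## 8. Concluding Remarks

We have proved a polynomial lower bound on the number of Newton systems needed for SDP. It holds for all transformations of the centering equation, all strictly monotone scalings and symmetrizations, all step rules, and randomized algorithms. It says nothing about algorithms that read the $A_i$ in other ways, or about directions that are not of the form (1).

The bound falls short of the upper bound $O(\sqrt n)$, and it contains no factor $\log(1/\varepsilon)$. The exponent $1/3$ comes from two requirements. The chain blocks progress when $K^2r=o(n)$, while our proof that it stays hidden needs the rank $r$ to exceed $K$. Hiding a chain of polylogarithmic rank would give the exponent $1/2$. The construction also uses about $n^2/4$ constraints, and it does not cover problems with few constraints or linear optimization.
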